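# Non-Interactive Certificates of Bayes Error and Entropy Require Linear Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider who knows a data distribution may wish to publish a short certificate of how well any model can perform on it, to be checked by clients who hold few samples. With interaction, the entropy or distance to uniformity of a distribution on $N$ points can be verified with $\tilde O(\sqrt N)$ samples and bits. Without interaction, known bounds leave the cost between roughly $\sqrt N$ and $N$. We show that it is $N^{1-o(1)}$. For every fixed $\gamma>0$, a verifier with $N^{1-\gamma}$ samples needs a certificate of $\Omega(N)$ bits, even to tell Bayes error at least $0.49$ from Bayes error at most $0.01$. This is tight, since $O(N)$ bits and $O(\sqrt N)$ samples suffice. The lower bound holds for separating any two fixed histograms with constant tolerance. Its proof rests on a structural result: every test that uses $N^{1-\gamma}$ samples is approximated by $e^{o(N)}$ polynomials of constant total degree.

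## 1 Introduction

The organization that trains a model and the organizations that rely on it often hold very different amounts of data. A client can measure the error of a delivered model on a small test set. It is much harder for her to judge whether that error is good, because this depends on the best error that the task allows. For classification this benchmark is the Bayes error, and for prediction under logarithmic loss it is the entropy. On a domain of size $N$, estimating either one takes nearly $N$ samples.

The provider may already know the benchmark, but he gains from overstating the difficulty of the task. *Can he document his claim so that any client can check it later? How long must the document be? Does it matter whether he stays available to answer questions?* We study these questions in the framework of *proofs for distribution testing* (Chiesa and Gur, 2018).

Suppose, for example, that a provider delivers a classifier with error $1/2$ and explains that the labels are almost pure noise. The client wants to rule out that another classifier has error $0.01$. The provider could describe the entire distribution, and the client could test this description with $O(\sqrt N)$ samples. The description, however, is as long as a lookup table for the task. To show that nothing shorter works, we must address two difficulties.

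- *Arbitrary conditioning.* Lower bounds for estimation compare two product priors with matching moments. Fixing a certificate conditions a prior on an arbitrary event of exponentially small probability, which destroys both the independence and the matching.
- *The power of one challenge.* Sublinear protocols exist once the verifier may send a random challenge. The hard instance therefore has to be constructed from the verifier's test, after the certificate has been fixed.

### 1.1 Our results

We consider verifiers that draw $s$ samples and read a certificate of $c$ bits. Neither party is computationally bounded.

**Certificates must have linear length.** Fix any two histograms and any constant tolerance. If $s\le N^{1-\gamma}$, then certifying closeness to the first histogram, as opposed to the second, requires $c=\Omega(N)$ (Theorem 1). This covers Bayes error and distance to uniformity, and the proof extends to entropy (Corollary 1). For the first two, the optimal length is $\Theta(N)$ at every sample size from a constant multiple of $\sqrt N$ up to $N^{1-\gamma}$. The best earlier bound that we know of is $c=\Omega(N/(s\log N))$.

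**Interaction is necessary.** For entropy and distance to uniformity, the total cost $s+c$ compares as follows.

| Type of proof | Total cost | Reference |
|---|---|---|
| Interactive, private coins | $\tilde O(\sqrt N)$ | Herman and Rothblum (2022) |
| Interactive, public coins | $\tilde O(N^{2/3})$ | Herman (2024) |
| Non-interactive | $N^{1-o(1)}$ | this paper |
| No proof | $\Theta(N/\log N)$ | Valiant and Valiant (2011a,b) |

### 1.2 Related work

Chiesa and Gur (2018) introduced the non-interactive, or Merlin–Arthur, model that we use. They showed that a description of the distribution certifies any property. They also showed that trying all certificates yields an ordinary tester with $O(sc)$ samples. Together with the lower bounds of Valiant and Valiant (2011a,b), this gives the bound $sc=\Omega(N/\log N)$ quoted above.

Interactive proofs for label-invariant properties were developed by Herman and Rothblum (2022, 2023) and Herman (2024). Recent work adds differential privacy (Du et al., 2026) and gives simple protocols for farness from a property (Canonne et al., 2026). A related line studies the verification of learned hypotheses and statistical algorithms (Goldwasser et al., 2021; Mutreja and Shafer, 2023; Bun et al., 2026; Ngo and Kim, 2026).

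Our proof borrows several ideas. Moment matching is the standard route to lower bounds for symmetric properties (Raskhodnikova et al., 2009; Wu and Yang, 2016). Austin (2018) and Eldan (2020) obtain well-behaved measures at a small cost in entropy. We do so using the description of maximal correlation through the Hessian of an entropy functional (see Anantharam et al., 2013). We then iterate a Poincaré inequality, as is done for higher-order concentration (Adamczak and Wolff, 2015). Our dimension count is an analytic relative of those of Smolensky (1987) and Nie and Wang (2015).

## 2 Model

A verification problem consists of two sets $\mathrm{Yes}$ and $\mathrm{No}$ of distributions on a finite domain. An *$(s,c)$-verifier* is a randomized algorithm that receives a string in $\{0,1\}^c$ and $s$ independent samples from an unknown distribution $D$. It solves the problem if two conditions hold.

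- For every $D\in\mathrm{Yes}$, some string is accepted with probability at least $2/3$.
- For every $D\in\mathrm{No}$, every string is accepted with probability at most $1/3$.

**Profiles.** A *profile* is a probability law on $[0,\infty)$ with mean one. For a distribution $D$ on $[N]$, its histogram $\operatorname{prof}(D)$ is the empirical law of the $N$ numbers $N D(j)$. We write $W$ for the 1-Wasserstein distance. If $\mathcal U$ is uniform on $[N]$, then
$$\mathrm{TV}(D,\mathcal U)=\tfrac12\int|z-1|\,d\operatorname{prof}(D)(z).\tag{1}$$
For profiles $a,b$, the problem $\mathrm{Gap}(a,b,\varepsilon)$ has
$$\mathrm{Yes}=\{D:W(\operatorname{prof}(D),a)\le\varepsilon\},\qquad \mathrm{No}=\{D:W(\operatorname{prof}(D),b)\le\varepsilon\}.$$

**Notation.** The norm $\|\cdot\|$ is Euclidean, and degree means total degree. For $\lambda\in(0,\infty)^N$, $\mathrm{Poi}(\lambda)$ is the product of Poisson laws with means $\lambda_j$. Functions of one variable act on vectors coordinatewise.

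**Full descriptions.** Our benchmark is the certificate of Chiesa and Gur (2018), with a suitable rounding.

**Proposition 1 (Full-description certificate).** *If every member of $\mathrm{Yes}$ is at total variation distance at least $\varepsilon$ from every member of $\mathrm{No}$, then there is a verifier with $s=O(\sqrt N/\varepsilon^2)$ and $c=O(N\log(2/\varepsilon))$.*

Since $W(\operatorname{prof}(D),\operatorname{prof}(D'))\le2\,\mathrm{TV}(D,D')$, this applies to $\mathrm{Gap}(a,b,\varepsilon)$ whenever $W(a,b)>2\varepsilon$.

## 3 Optimality of Linear-Length Certificates

In this section we show that the length in Proposition 1 is optimal in $N$. We state three ingredients and then the main result. Complete proofs are in Appendix A.

The acceptance probability of a test with $s$ samples is a polynomial of degree up to $s$ in the distribution. The first ingredient replaces it by a moderate number of polynomials of much smaller degree.

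**Proposition 2 (Tests are piecewise of low degree).** *Let $\Lambda\subset[\mu_-,\mu_+]^N$ be finite and nonempty, with $\mu_->0$, and put $A=1+\ln|\Lambda|$. Let $f$ be a vector-valued function on $\mathbb Z_{\ge0}^N$ with $\|f\|\le M$, and let $q(\lambda)=\mathbb E f(\mathrm{Poi}(\lambda))$. Fix an integer $k\ge1$ and a real $\tau\ge k+1$. There is a family of at most $A\exp(2\tau\mu_+N+2)$ polynomial maps of degree less than $k$ such that, for every $\lambda\in\Lambda$, some $P$ in the family satisfies*
$$\|q(\lambda)-P(\lambda)\|^2\le AM^2\left(\frac{2k\mu_+}{\tau\mu_-}\right)^k.$$

We will take $\mu_\pm=\Theta(N^{-\gamma})$ and $\tau=N^{\gamma/2}$. Then $e^{o(N)}$ maps of degree $O(1/\gamma)$ achieve inverse polynomial error.

*Proof sketch.* Choose a prior on $\Lambda$ that maximizes its entropy minus twice the information revealed by a sample $\tau$ times larger. This prior has nearly full entropy. Its second-order optimality condition gives a Poincaré inequality for the larger sample, and applying that inequality $k$ times produces a polynomial. We remove the points that it approximates and repeat. ∎

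The second ingredient is a path of priors from $a$ to $b$. A domain element with parameter $u\in\mathbb R$ will have probability proportional to
$$\ell(u)=\eta+u^2.$$
Let $m_t=m_0+t\psi$, for $t\in[0,1]$, be positive continuous probability densities whose moments are all finite and independent of $t$. They share their orthonormal polynomials $\varphi_0=1,\varphi_1,\dots$. Given $\alpha\in(0,1)$, $C_0>0$ and an integer $r\ge1$, define
$$\Phi(u)=\big(\alpha^{i/2}\varphi_i(u)\big)_{0\le i<r},\qquad K(u)=\|\Phi(u)\|^2\ge1,\qquad Z=\frac{1-\alpha^r}{1-\alpha},$$
$$\pi_t=\frac{Km_t}{Z},\qquad h_t(u)=\frac1{C_0m_t(u)}\int_u^\infty K\psi,\qquad v_t=\frac{C_0h_t}{K}.$$
Each $\pi_t$ is a probability density, and $v_t$ is the velocity at which its quantiles move.

**Lemma 1 (A path of priors).** *Fix profiles $a,b$ and $\eta\in(0,1/30]$. There are compactly supported densities $n_0,n_1$ under which $\ell(u)$ has laws $a',b'$ of mean one, with $W(a,a')\le3\eta$ and $W(b,b')\le3\eta$. Moreover, one can choose $(m_t)$, $C_0$ and $\alpha\le1/100$ so that, for every $r\ge1$:*

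1. *$\int(1+|u|^3)\,|\pi_i-n_i|\le\eta$ for $i=0,1$;*
2. *$|h_t|\le1$, and $h_t$ is orthogonal to all polynomials in $L^2(m_t)$;*
3. *$\|\Phi(x)-\Phi(y)\|\le\frac18|x-y|\,\|\Phi(y)\|$ whenever $|x-y|\le2$.*

It is essential that $\alpha$ and $C_0$ do not depend on $r$.

The third ingredient says that a low-degree vector field rarely aligns with $v_t$. This remains true when the field has arbitrarily large coefficients and is evaluated at a displaced point.

**Proposition 3 (Low-degree fields rarely align with the path).** *In the setting of Lemma 1, let $G:\mathbb R^N\to\mathbb R^N$ be a polynomial map of degree at most $d$, where $d\ge1$, and put $\kappa=\alpha^d$. Let $\Omega\subset\mathbb R^N$ and $g,x:\Omega\to\mathbb R^N$ be measurable, with $x$ of finite range. Suppose that whenever $|g_j(y)|<1$,*
$$|x_j(y)-y_j+g_j(y)|\le1/N\qquad\text{and}\qquad|G_j(x(y))-g_j(y)|\le1/N.$$
*Then, for all $t\in[0,1]$ and $\theta\in(0,1]$,*
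$$\int_\Omega\exp\!\Big(\tfrac{2\kappa}{C_0}\langle g(y),v_t(y)\rangle-\big(3+\ln\tfrac1\theta\big)\|g(y)\|^2\Big)\,d\pi_t^{N}(y)\le2e^7\big(N(r+d)+1\big)\left(\frac{1+\theta}{1-\alpha^r}\right)^N.$$

*Proof sketch.* Give weight $\alpha^n$ to degree $n$. Products of $\varphi_0,\dots,\varphi_{r-1}$ then account for the weighted dimension of all polynomials, up to a factor $(1-\alpha^r)^N$. If the $G_j$ imitated the functions $h_t(y_j)$, they would supply more independent functions than this dimension allows. ∎

**Theorem 1 (Main result).** *For all profiles $a,b$ and all $\varepsilon,\gamma\in(0,1)$, there is $\delta>0$ such that the following holds for all sufficiently large $N$. Every $(s,c)$-verifier for $\mathrm{Gap}(a,b,\varepsilon)$ with $s\le N^{1-\gamma}$ has $c>\delta N$.*

*Proof sketch.* Some certificate is accepted on a set of measure at least $2^{-c-1}$ under the initial prior. We move the prior along the path and track the cost per coordinate, $F(t)$, of reaching a point where this certificate is accepted. The cost charges both for reweighting the prior and for displacing the point.

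By Proposition 2, the optimal displacement is given by one of $e^{o(N)}$ low-degree fields. Proposition 3 then gives $F'\lesssim F\ln(1/F)$, up to a term that we can make arbitrarily small. A cost that starts small enough thus remains small. Soundness, however, forces $F(1)$ to exceed a fixed constant. ∎

## 4 Extensions

### 4.1 Bayes error, uniformity and entropy

The Bayes error of a distribution $Q$ on $[N]\times\{0,1\}$ is $\sum_j\min\{Q(j,0),Q(j,1)\}$. We write $H$ for entropy in nats.

**Corollary 1.** *Fix $\varepsilon\in(0,1/10)$ and $\gamma\in(0,1)$. With $s\le N^{1-\gamma}$ samples, each of the following problems requires $c=\Omega(N)$.*

1. *Accept Bayes error at least $1/2-\varepsilon$ and reject Bayes error at most $\varepsilon$.*
2. *Accept $\mathrm{TV}(D,\mathcal U)\le\varepsilon$ and reject $\mathrm{TV}(D,\mathcal U)\ge1-\varepsilon$.*
3. *Accept $H(D)\ge\ln N-\varepsilon$ and reject $H(D)\le\ln N-1/\varepsilon$.*

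*In the first two problems, the same holds with acceptance and rejection exchanged.*

Since $\gamma$ is arbitrary, every verifier for these problems has $s+c\ge N^{1-o(1)}$. In our instances for the first problem, a constant classifier has error exactly $1/2$. The bound therefore also applies to certifying that a given classifier is nearly optimal.

### 4.2 Limited interaction

The lower bound also limits protocols in which the client says very little.

**Corollary 2.** *Consider an interactive proof, with public or private coins and a fixed message schedule, for a problem in Theorem 1 or Corollary 1. Suppose the verifier uses at most $N^{1-\gamma}$ samples and sends $c'$ bits, and the prover sends $c$ bits. Then $2^{c'}c=\Omega(N)$.*

*Proof.* For each distribution, the prover has an optimal deterministic strategy. Such a strategy is a table of at most $2^{c'}c$ bits, which can serve as a certificate. Soundness holds against every table. ∎

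## 5 Conclusions

We showed that non-interactive certificates of the best achievable error must have linear length unless the client holds $N^{1-o(1)}$ samples. The polynomial savings achieved by interactive proofs for label-invariant properties therefore depend on interaction.

Our constant $\delta$ decays very quickly as $\gamma\to0$. The result determines the exponent of $N$, but it does not determine the tradeoff when $s=N/\operatorname{polylog}N$. It would be interesting to know whether $s+c=\Omega(N/\log N)$, which would mean that certificates save at most a constant factor in total cost.

## References

- J. Acharya, C. Daskalakis, G. Kamath. Optimal testing for properties of distributions. NeurIPS, 2015.
- R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 2015.
- V. Anantharam, A. Gohari, S. Kamath, C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.
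- T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 2018.
- M. Bun, R. Desai, R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.
- C. Canonne, S. Polgar, A. V. Singh, A. Thyagarajan, Q. Yang. Verification of statistical properties: Redefining the possible. arXiv:2611.26951, 2026.
- A. Chiesa, T. Gur. Proofs of proximity for distribution testing. ITCS, 2018.
- E. Du, C. Dwork, P. Tankala, L. Zhang. Differentially private verification of distribution properties. arXiv:2604.10819, 2026.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.
- S. Goldwasser, G. Rothblum, J. Shafer, A. Yehudayoff. Interactive proofs for verifying machine learning. ITCS, 2021.
- T. Herman. Public coin interactive proofs for label-invariant distribution properties. APPROX/RANDOM, 2024.
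- T. Herman, G. Rothblum. Verifying the unseen: Interactive proofs for label-invariant distribution properties. STOC, 2022.
- T. Herman, G. Rothblum. Doubly-efficient interactive proofs for distribution properties. FOCS, 2023.
- G. Last, M. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields*, 2011.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- S. Mutreja, J. Shafer. PAC verification of statistical algorithms. COLT, 2023.
- M. Ngo, M. P. Kim. Publicly-verifiable certificates for statistical algorithms. arXiv:2607.15528, 2026.
- Z. Nie, A. Y. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *J. Combin. Theory Ser. A*, 2015.
- S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.
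- R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. STOC, 1987.
- G. Valiant, P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC, 2011a.
- G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011b.
- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 2016.

## A Omitted proofs

### A.1 Proof of Proposition 1

We use the tester of Acharya et al. (2015). For an absolute constant $c_0\in(0,1]$ and any explicit $D'$, it distinguishes $\chi^2(D\|D')\le c_0\varepsilon^2$ from $\mathrm{TV}(D,D')\ge\varepsilon/2$ with probability $2/3$, using $O(\sqrt N/\varepsilon^2)$ samples.

Let $M=\lceil N/(c_0\varepsilon^2)\rceil$. The prover sends the positive integers $\lfloor MD(j)\rfloor+1$. Their sum is at most $M+N$, so they can be encoded in $\lceil\log_2\binom{M+N}{N}\rceil=O(N\log(2/\varepsilon))$ bits. Their normalization $D'$ satisfies $D(j)/D'(j)\le1+N/M$. Hence $\chi^2(D\|D')\le c_0\varepsilon^2$ and $\mathrm{TV}(D,D')\le\varepsilon/2$.

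The verifier checks that $D'$ is within $\varepsilon/2$ of a member of $\mathrm{Yes}$ and runs the tester. If $D\in\mathrm{No}$, any $D'$ passing the first check is at distance at least $\varepsilon/2$ from $D$. ∎

### A.2 Proof of Proposition 2

Write $\Delta_j\phi(x)=\phi(x+e_j)-\phi(x)$. For $X\sim\mathrm{Poi}(\lambda)$ and $\phi$ of polynomial growth, Parseval's identity for Charlier polynomials (see Last and Penrose, 2011) states that
$$\mathbb E\|\phi(X)\|^2=\sum_{\beta\in\mathbb Z_{\ge0}^N}\frac{\lambda^\beta}{\beta!}\,\|\mathbb E\Delta^\beta\phi(X)\|^2,\qquad\text{where}\quad\mathbb E\Delta^\beta\phi(X)=\partial_\lambda^\beta\,\mathbb E\phi(X).\tag{2}$$
Applying (2) to a scalar $\phi$ and to each $\Delta_j\phi$ gives the Poisson Poincaré inequality $\operatorname{Var}\phi\le\sum_j\lambda_j\mathbb E(\Delta_j\phi)^2$.

**Choosing a prior.** Fix a nonempty $\Lambda_0\subset\Lambda$. For a law $\nu$ on $\Lambda_0$, draw $\lambda\sim\nu$ and $Y\sim\mathrm{Poi}(\tau\lambda)$. Put $B=\tau\mu_+N$. Since $\mathrm{KL}(\mathrm{Poi}(z)\|\mathrm{Poi}(z'))\le z'$ for $z\le z'$, the mutual information satisfies $I(\lambda;Y)\le B$.

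Let $\nu$ maximize the continuous function $H(\nu)-2I(\lambda;Y)$. Comparison with the uniform law gives
$$H(\nu)\ge\ln|\Lambda_0|-2B.\tag{3}$$

For $h$ with $\mathbb E_\nu h=0$, perturb $\nu$ to $(1+zh)\nu$. The law of $Y$ is then multiplied by $1+z\hat h$, where $\hat h=\mathbb E[h\mid Y]$. At $z=0$, the second derivatives of $H(\nu)$ and $H(Y)$ are $-\mathbb Eh^2$ and $-\mathbb E\hat h^2$, and $H(Y\mid\lambda)$ is affine in $z$. Maximality therefore gives $\mathbb E\hat h^2\le\frac12\mathbb Eh^2$.

For a centered scalar function $\phi(Y)$, take $h=\mathbb E[\phi\mid\lambda]$. Then $\mathbb Eh^2=\mathbb E[\hat h\phi]$, and Cauchy–Schwarz gives $\mathbb Eh^2\le\frac12\mathbb E\phi^2$. The law of total variance now yields
$$\operatorname{Var}\phi(Y)\le2\,\mathbb E\operatorname{Var}(\phi\mid\lambda)\le2\tau\mu_+\sum_j\mathbb E(\Delta_j\phi(Y))^2.\tag{4}$$

**Constructing a polynomial.** Retain each point counted by $Y$ independently with probability $1/\tau$, and let $\phi(Y)$ be the expected value of $f$ on the retained counts. Then $\mathbb E\phi(\mathrm{Poi}(\tau\lambda))=q(\lambda)$ for every $\lambda$.

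Choose a polynomial map $Q$ of degree less than $k$ such that $\mathbb E\Delta^\beta(\phi-Q)(Y)=0$ for all $|\beta|<k$. This is possible because, in the basis $\prod_j\binom{Y_j}{\beta_j}$, these equations form a triangular system with unit diagonal. Write $\|\Delta^k\phi\|^2=\sum_{j_1,\dots,j_k}\|\Delta_{j_1}\cdots\Delta_{j_k}\phi\|^2$. Applying (4) componentwise $k$ times gives
$$\mathbb E\|\phi-Q\|^2\le(2\tau\mu_+)^k\,\mathbb E\|\Delta^k\phi\|^2.$$
By (2) and Vandermonde's identity,
$$\begin{aligned}\mathbb E\big[\|\Delta^k\phi\|^2\mid\lambda\big]&=\sum_{|\beta'|=k}\frac{k!}{\beta'!}\sum_{\beta\ge\beta'}\frac{(\tau\lambda)^{\beta-\beta'}}{(\beta-\beta')!}\,\tau^{-2|\beta|}\|\partial^\beta q(\lambda)\|^2\\&\le\frac{k!}{(\tau\mu_-)^k}\sum_\beta\binom{|\beta|}{k}\tau^{-|\beta|}\frac{\lambda^\beta}{\beta!}\|\partial^\beta q(\lambda)\|^2\le\frac{k!\,M^2}{(\tau^2\mu_-)^k}.\end{aligned}$$
The last step uses (2) for $f$, together with $\binom nk\tau^{-n}\le\tau^{-k}$, which holds because $\tau\ge k+1$.

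The map $P(\lambda)=\mathbb EQ(\mathrm{Poi}(\tau\lambda))$ is a polynomial of degree less than $k$. By Jensen's inequality,
$$\mathbb E_\nu\|q-P\|^2\le M^2\big(2k\mu_+/(\tau\mu_-)\big)^k.$$

**Covering.** Let $\Lambda_1\subset\Lambda_0$ be the set on which $P$ meets the bound in the proposition. Markov's inequality gives $\nu(\Lambda_0\setminus\Lambda_1)<1/A$. Hence
$$H(\nu)\le\ln2+\ln|\Lambda_1|+\frac{\ln|\Lambda|}{A}\le\ln|\Lambda_1|+2.$$
By (3), $|\Lambda_1|\ge e^{-2B-2}|\Lambda_0|$. Start with $\Lambda_0=\Lambda$, remove $\Lambda_1$, and repeat. After at most $Ae^{2B+2}$ rounds no point remains. ∎

### A.3 Proof of Lemma 1

Constants denoted by $C$ do not depend on $t$, $r$ or $\alpha$.

**Endpoints.** If $V\sim a$, the law of $\eta+(1-\eta)V$ is within $2\eta$ of $a$. Approximate the symmetric law of $\pm\sqrt{(1-\eta)V}$ in quadratic Wasserstein distance by a smooth, even, compactly supported density $n_0$ with second moment exactly $1-\eta$. A fine enough approximation gives $W(a,a')\le3\eta$. Construct $n_1$ from $b$ in the same way.

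The moments of $\chi=n_1-n_0$ of orders $0,1,2,3$ vanish. Thus $\chi=\Theta^{(4)}$ for a smooth, compactly supported $\Theta$.

**Matching all moments.** Let $\rho(u)=\exp(-\sqrt{1+|u|})$ and $\operatorname{sinc}z=(\sin z)/z$. We use the classical product
$$\Gamma(u)=\frac{\sin4u}{\pi u}\prod_{i\ge1}\operatorname{sinc}(u/i^{3/2}).$$
Since $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}\min\{1,1/|z|\}$, we have $|\Gamma(u)|\le C\exp(-(|u|/e)^{2/3})$ on the strip $|\operatorname{Im}u|\le1$. Cauchy's estimate then gives $|\Gamma^{(4)}|\le C\rho^2$ on $\mathbb R$.

The Fourier transform of $\Gamma$ is the indicator of $[-4,4]$ convolved with a probability law supported in $[-3,3]$, so it equals one near zero. Hence $\int\Gamma=1$, and all higher moments of $\Gamma$ vanish.

For $L\ge1$ put $\Gamma_L(u)=\Gamma(u/L)/L$. We have $\chi*\Gamma_L=\Theta*\Gamma_L^{(4)}$, and $\ln\rho$ is Lipschitz. So there is $C'>0$, independent of $L$, with
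$$|(\chi*\Gamma_L)(u)|\le C'L^{-5}\rho(u/L)^2.$$
Set $w(u)=2C'L^{-5}\rho(u/L)$ and
$$m_0=\frac{n_0+w}{1+\int w},\qquad\psi=\frac{\chi-\chi*\Gamma_L}{1+\int w}.$$
All moments of $\psi$ vanish. The numerator of $m_t=m_0+t\psi$ equals $(1-t)n_0+tn_1$ plus a function between $w/2$ and $3w/2$. Since $\int(1+|u|^3)w=O(1/L)$, we can fix $L$ so that
$$\int(1+|u|^3)|m_i-n_i|\le\eta/2\qquad(i=0,1).$$
With this $L$ fixed,
$$C^{-1}\rho(u/L)\le m_t(u)\le C\rho(u/L),\qquad|\psi(u)|\le C\rho(u/L)\,m_0(u),\qquad|m_0'|\le Cm_0\ \text{ a.e.}\tag{5}$$

**Item 1.** By (5), $m_t$ is comparable to $\exp(-\sqrt{|u|/L})$. On each half-line, the substitution $u=\pm Lz^2$ turns this weight into a multiple of the Laguerre weight $ze^{-z}dz$. By the three-term recurrence for Laguerre polynomials, multiplication by $z$ increases the norm of a polynomial of degree $n$ by a factor $O(n+1)$. Four applications give $\int u^4\varphi_i^2m_t\le C(i+1)^8$. Since $\pi_t-m_t=Z^{-1}\sum_{1\le i<r}\alpha^i(\varphi_i^2-1)m_t$, we obtain
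$$\int(1+|u|^3)|\pi_t-m_t|\le C\sum_{i\ge1}\alpha^i(i+1)^8.$$
This is at most $\eta/2$ for small enough $\alpha$.

**Item 2.** We have $\int K\psi=0$ and $\int Km_0=Z\le2$. Thus (5) gives
$$\Big|\int_u^\infty K\psi\Big|\le\int_{|z|\ge|u|}K|\psi|\le C\rho(u/L)\int Km_0\le C_0m_t(u)$$
for a constant $C_0$ independent of $t$, $r$ and $\alpha$. For any polynomial $P$, integration by parts gives $\int h_tP'm_t=C_0^{-1}\int PK\psi=0$.

**Item 3.** Write $\varphi_i'=\sum_{l<i}c_{il}\varphi_l$. Integration by parts and orthogonality give $c_{il}=-\int\varphi_i\varphi_lm_0'$, so $|c_{il}|\le C$ by (5). Hence $\Phi'=M\Phi$, where $M$ is strictly lower triangular with entries $\alpha^{(i-l)/2}c_{il}$. Summing over its diagonals bounds its operator norm by $C\sqrt\alpha/(1-\sqrt\alpha)$, which is at most $1/10$ for small enough $\alpha$. The claim follows from $\Phi(x)=e^{(x-y)M}\Phi(y)$ and the inequality $e^{z/10}-1\le z/8$ on $[0,2]$. ∎

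### A.4 Proof of Proposition 3

Let $J(y)=\{j:|g_j(y)|\ge1\}$. Abbreviate $x=x(y)$, $G_j=G_j(x)$ and $h=h_t$. For $j\notin J(y)$, put
$$R_j=\frac{\big(\langle\Phi(x_j),\Phi(y_j)\rangle+\kappa G_jh(y_j)\big)^2}{K(y_j)\big(K(x_j)+\kappa G_j^2\big)}.$$

**A dimension count.** Fix $J\subset[N]$ and the coordinates $y_J$. Let $\Omega'$ be the set of values of the other coordinates for which $y\in\Omega$ and $J(y)=J$. We work in $L^2(m_t^{N-|J|})$.

For $I\in\{0,\dots,r-1,*\}^{[N]\setminus J}$, let $|I|$ be the sum of its entries, with $*$ counted as $d$. Define
$$p_I(x)=\prod_{I_j\ne*}\alpha^{I_j}\varphi_{I_j}(x_j)\prod_{I_j=*}\kappa G_j(x),\qquad b_I(y)=\prod_{I_j\ne*}\varphi_{I_j}(y_j)\prod_{I_j=*}h(y_j).$$
The polynomial $p_I$ has degree at most $|I|\le N(r+d)$. By item 2 of Lemma 1, the $b_I$ are orthogonal and have norm at most one. Set
$$S=\sum_Ip_I(x)b_I(y)=\prod_{j\notin J}\big(\langle\Phi(x_j),\Phi(y_j)\rangle+\kappa G_jh(y_j)\big),$$
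$$T=\sum_I\alpha^{-|I|}p_I(x)^2=\prod_{j\notin J}\big(K(x_j)+\kappa G_j^2\big)\ge1.$$
The function $\omega=\mathbf 1_{\Omega'}S/T$ is square integrable because $x$ has finite range.

Let $\Pi_n$ be the orthogonal projection onto the space of functions $\omega(y)P(x(y))$ with $\deg P\le n$. This space has dimension at most $\binom{N+n}{n}\le\alpha^{-n}(1-\alpha)^{-N-1}$. By Bessel's inequality, $\sum_I\|\Pi_nb_I\|^2$ obeys the same bound. Writing $\Sigma=\int_{\Omega'}S^2/T\,dm_t^{N-|J|}$, we get
$$\begin{aligned}\Sigma=\sum_I\langle\omega p_I(x),\Pi_{|I|}b_I\rangle&\le\Big(\sum_I\alpha^{-|I|}\|\omega p_I(x)\|^2\Big)^{1/2}\Big(\sum_I\alpha^{|I|}\|\Pi_{|I|}b_I\|^2\Big)^{1/2}\\&\le\Sigma^{1/2}\Big(\big(N(r+d)+1\big)(1-\alpha)^{-N-1}\Big)^{1/2}.\end{aligned}$$
Since $\pi_t=Km_t/Z$, the integral of $\prod_{j\notin J}R_j$ over $\Omega'$ with respect to $\pi_t^{N-|J|}$ equals $\Sigma/Z^{N-|J|}$. Integrating also over $y_J$ gives
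$$\int_{\{y\in\Omega:\,J(y)=J\}}\prod_{j\notin J}R_j\,d\pi_t^N\le2\big(N(r+d)+1\big)\,2^{|J|}(1-\alpha^r)^{-N}.\tag{6}$$

**Bounding each factor.** Fix $j\notin J(y)$ and let $\xi=x_j-y_j$, so that $|\xi|,|G_j|\le2$. By item 3 of Lemma 1, $\langle\Phi(x_j),\Phi(y_j)\rangle=(1+\zeta)K(y_j)$ with $|\zeta|\le|\xi|/8$. By the same item, the squared cosine of the angle between these two vectors is at least $1-\xi^2/64$. Therefore
$$R_j\ge\Big(1-\frac{\xi^2}{64}\Big)\frac{(1+z)^2}{1+\kappa G_j^2},\qquad\text{where}\quad z=\frac{\kappa G_jh(y_j)}{(1+\zeta)K(y_j)}.$$
Here $|z|\le\frac43\kappa|G_j|$ and $\kappa\le1/100$, so $\ln(1+z)\ge z-z^2$. Recall that $h/K=v_t/C_0$ lies in $[-1,1]$. We obtain
$$\begin{aligned}\ln R_j&\ge\tfrac{2\kappa}{C_0}G_jv_t(y_j)-\tfrac{\xi^2}{32}-\tfrac\kappa3|G_j\xi|-(4\kappa^2+\kappa)G_j^2\\&\ge\tfrac{2\kappa}{C_0}G_jv_t(y_j)-\xi^2-G_j^2\\&\ge\tfrac{2\kappa}{C_0}g_jv_t(y_j)-2g_j^2-\tfrac7N.\end{aligned}$$
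For $j\in J(y)$ we have $|g_j|\ge1$, and so
$$\tfrac{2\kappa}{C_0}g_jv_t(y_j)-\big(3+\ln\tfrac1\theta\big)g_j^2\le\ln\tfrac\theta2.$$
The integrand in the proposition is thus at most $e^7(\theta/2)^{|J(y)|}\prod_{j\notin J(y)}R_j$. Apply (6) and use $\sum_J\theta^{|J|}=(1+\theta)^N$. ∎

### A.5 Proof of Theorem 1

**Constants.** Apply Lemma 1 with $\eta=\varepsilon/30$. Let $b'$ be supported in $[0,R]$, with $R\ge1$. Set
$$k=\lceil18/\gamma\rceil,\qquad d=2k,\qquad\kappa=\alpha^d,\qquad C_1=\frac{9C_0}{2\kappa},\qquad F_*=\frac{\eta^2}{64R^2}.$$
Choose $\delta>0$ with $(2\delta)^{\exp(-C_1)}<F_*$. Then choose $r$ with $-\ln(1-\alpha^r)\le\delta/3$.

Let $T_t$ be the increasing map that carries $\pi_0$ to $\pi_t$. Differentiating the identity between their distribution functions gives $\partial_tT_t(u)=v_t(T_t(u))$. In particular, $|T_t(u)-u|\le C_0$.

Let $\bar\pi_t$ be $\pi_t$ conditioned on $T_t([-U,U])$, so that $T_t$ also carries $\bar\pi_0$ to $\bar\pi_t$. Choose $U$ so large that
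$$-\ln\pi_0([-U,U])\le\delta/3,\qquad\int(1+|u|^3)|\bar\pi_i-n_i|\le2\eta\quad(i=0,1).\tag{7}$$
Since $\ell(u)\le1+|u|^3$, the laws of $\ell(u)$ under $\bar\pi_0$ and $\bar\pi_1$ are within $2\eta$ of $a'$ and $b'$, respectively. From now on, asymptotics are in $N$, with all these constants fixed.

Suppose that a verifier has $c\le\delta N$. We may assume that $s=\lfloor N^{1-\gamma}\rfloor$.

**Step 1: Fixing a certificate.** For $x\in\mathbb R^N$, let $D_x$ be the distribution proportional to $(\ell(x_j))_j$. Let $L_x$ be the empirical law of the numbers $\ell(x_j)$, and let $\bar\ell(x)$ be its mean. For every profile $b_0$,
$$W(\operatorname{prof}(D_x),L_x)\le|\bar\ell(x)-1|\le W(L_x,b_0).\tag{8}$$

Put $\mu=2s/N$ and $\lambda(x)=\mu\ell(x)$. Given a certificate, define a test on count vectors $X$ as follows. Reject unless $s\le\sum_jX_j\le2s(1+4\eta)$. Otherwise, order the counted points at random and run the verifier on the first $s$. Let $f(X)\in[0,1]$ be the acceptance probability, and let
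$$p(x)=\mathbb Ef(\mathrm{Poi}(\lambda(x))).$$
The total count is Poisson with mean $2s\bar\ell(x)$. The value $p(x)$ is the probability that this count is in range, times the verifier's acceptance probability on $D_x$. For large $N$, it follows that
$$p(x)\ge\tfrac12\quad\Longrightarrow\quad\bar\ell(x)\le1+5\eta\ \text{ and }\ D_x\notin\mathrm{No}.\tag{9}$$

For $y\sim\bar\pi_0^N$, we have $W(L_y,a')\le3\eta$ with probability $1-o(1)$. On this event, (8) gives $|\bar\ell(y)-1|\le3\eta$ and $W(\operatorname{prof}(D_y),a)\le9\eta$. Completeness then provides a certificate with $p(y)\ge0.6$. By the pigeonhole principle, we can fix a single certificate for which
$$\bar\pi_0^N\{p\ge0.6\}\ge2^{-c-1}.\tag{10}$$

**Step 2: The cost and its endpoints.** Let $\mathcal B=[-U-C_0-1,\,U+C_0+1]^N$, and define
$$\mathcal E(y)=\min_{x\in\mathcal B}\Big\{N\big(0.6-p(x)\big)_+^2+\tfrac12\|x-y\|^2\Big\},\qquad F(t)=-\frac1N\ln\int e^{-\mathcal E}\,d\bar\pi_t^N.$$
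Then $F\ge0$, and (10) gives $F(0)\le(c+1)(\ln2)/N\le\delta$ for large $N$.

We claim that $F(1)\ge F_*$. Call $y$ *typical* if the distribution function of $L_y$ is uniformly within $\eta/R$ of that of $\ell(u)$ under $\bar\pi_1$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), $y\sim\bar\pi_1^N$ fails to be typical with probability at most $2e^{-2\eta^2N/R^2}$.

Suppose that $y$ is typical, $p(x)\ge1/2$, and $\|x-y\|^2\le\eta^2N/16$. By (9), $\|x\|^2\le2N$, so
$$\sum_j|x_j^2-y_j^2|\le\|x-y\|\,\big(2\|x\|+\|x-y\|\big)\le\eta N.$$
Thus $W(L_x,L_y)\le\eta$ and $\bar\ell(y)\le1+6\eta$. Let $S_y$ and $S'$ be the survival functions of $L_y$ and $b'$. Then
$$W(L_y,b')=2\int_0^R(S'-S_y)_++\bar\ell(y)-1\le2(2\eta+\eta)+6\eta=12\eta.$$
So $W(L_x,b')\le13\eta$, and (8) gives $W(\operatorname{prof}(D_x),b)\le29\eta\le\varepsilon$. This contradicts (9).

Hence every typical $y$ has $\mathcal E(y)\ge\min\{N/100,\ \eta^2N/32\}=\eta^2N/32$. It follows that $\int e^{-\mathcal E}d\bar\pi_1^N\le3e^{-2F_*N}$, which proves the claim for large $N$.

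**Step 3: The displacement is piecewise polynomial.** The function $\mathcal E(y)-\|y\|^2/2$ is a minimum of affine functions. Thus $\mathcal E$ is locally Lipschitz and almost everywhere differentiable. At points of differentiability, the minimizer $x^*$ is unique and
$$g(y):=\nabla\mathcal E(y)=y-x^*,\qquad\|g(y)\|^2\le2\mathcal E(y).$$
Let $\Omega$ be the set of such points in $[-U-C_0,U+C_0]^N$. It has full measure under every $\bar\pi_t^N$.

If $y\in\Omega$ and $|g_j(y)|<1$, then $x_j^*$ lies in the interior of its interval. The first-order condition in that coordinate reads
$$g_j(y)=-\sigma\,x_j^*\,q_j(\lambda(x^*)),$$
where
$$q_j(\lambda)=\mathbb E\Delta_jf(\mathrm{Poi}(\lambda)),\qquad\sigma=4N\mu\big(0.6-p(x^*)\big)_+\in[0,4N].$$
Because $f\in[0,1]$, we have $|q_j|\le1$ and $|\partial q_j/\partial\lambda_l|\le2$.

Round $x^*$ to a point $x(y)$ on a grid of mesh $N^{-4}$ in $\mathcal B$. Round $\sigma$ down to a multiple $\hat\sigma$ of $N^{-2}$. Apply Proposition 2 to the vector-valued function $(\Delta_jf)_j$, with $M^2=N$, with $\tau=N^{\gamma/2}$, and with $\Lambda$ the image of the grid under $\lambda$.

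Here $A=O(N\log N)$, $\mu_+/\mu_-=O(1)$, $\tau\mu_+N=O(N^{1-\gamma/2})$ and $\tau^k\ge N^9$. We obtain $e^{o(N)}$ polynomial maps $P$ such that, at each point of $\Lambda$, one of them is within $N^{-3}$ of $q$.

Consider the $e^{o(N)}$ maps
$$G_j(x)=-\hat\sigma\,x_j\,P_j(\lambda(x)),$$
each of degree at most $d$. For every $y\in\Omega$, one of them satisfies $|G_j(x(y))-g_j(y)|=O(N^{-2})\le1/N$ for all $j$ with $|g_j(y)|<1$. Partition $\Omega$ accordingly and apply Proposition 3 to each part. For large $N$, uniformly in $t$ and $\theta\in(0,1]$,
$$\ln\int_\Omega\exp\!\Big(\tfrac{2\kappa}{C_0}\langle g,v_t\rangle-\big(3+\ln\tfrac1\theta\big)\|g\|^2\Big)\,d\pi_t^N\le\big(\theta+\tfrac23\delta\big)N.\tag{11}$$

**Step 4: A differential inequality.** Let $\nu_t$ be the probability law proportional to $e^{-\mathcal E}\bar\pi_t^N$. By the definition of $F$,
$$\mathrm{KL}(\nu_t\|\bar\pi_t^N)+\mathbb E_{\nu_t}\mathcal E=NF(t).\tag{12}$$

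Write $e^{-NF(t)}=\int e^{-\mathcal E(T_ty)}d\bar\pi_0^N(y)$. The integrand is Lipschitz in $t$, uniformly in $y$. For each $t$, the point $T_ty$ lies in $\Omega$ almost surely. By the chain rule and Fubini's theorem, $F$ is Lipschitz and, for almost every $t$,
$$NF'(t)=\mathbb E_{\nu_t}\langle g,v_t\rangle.$$

We now use the entropy inequality $\mathbb E_\nu\Psi\le\mathrm{KL}(\nu\|\pi)+\ln\int_\Omega e^{\Psi}d\pi$, valid for bounded $\Psi$ and any law $\nu$ on $\Omega$. By (7), $\mathrm{KL}(\nu_t\|\pi_t^N)\le\mathrm{KL}(\nu_t\|\bar\pi_t^N)+\delta N/3$. Combining this with (11), (12) and $\|g\|^2\le2\mathcal E$ gives
$$\frac{2\kappa}{C_0}F'(t)\le\big(6+2\ln\tfrac1\theta\big)F(t)+\theta+\delta.$$

Put $z(t)=F(t)+\delta$. While $z(t)\le1/e$, we may choose $\theta=z(t)$, and we get $z'\le C_1z\ln(1/z)$ almost everywhere. Equivalently, $(\ln\ln(1/z))'\ge-C_1$. Since $z(0)\le2\delta$, integration gives
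$$z(t)\le(2\delta)^{\exp(-C_1)}<F_*<1/e$$
up to the first time that $z$ reaches $1/e$. By continuity there is no such time in $[0,1]$. Thus $F(1)<F_*$, contradicting Step 2. ∎

### A.6 Proof of Corollary 1

Let $\varepsilon'\le\varepsilon/2$ be a small positive constant. Let $a$ be the point mass at $1$. Let $b$ give probability $\varepsilon'$ to $1/\varepsilon'$ and the remaining probability to $0$. By (1), the two sides of $\mathrm{Gap}(a,b,\varepsilon')$ have distance to uniformity at most $\varepsilon'/2$ and at least $1-3\varepsilon'/2$. Theorem 1 gives the second item, and exchanging $a$ and $b$ gives its reverse.

For the first item, map $D$ to the labeled distribution with $Q(j,1)=D(j)/2$ and $Q(j,0)=1/(2N)$. A sample from $Q$ can be generated from one sample from $D$. The Bayes error of $Q$ is $(1-\mathrm{TV}(D,\mathcal U))/2$, so the second problem reduces to the first, in either direction.

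For the third item, use $\ln N-H(D)=\mathrm{KL}(D\|\mathcal U)$. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ shows that every $D\in\mathrm{No}$ has
$$\ln N-H(D)\ge\ln\frac1{3\varepsilon'}.$$
The proof of Theorem 1 uses completeness only for $D_y$, with $y$ in an event of probability $1-o(1)$ under $\bar\pi_0^N$. Since $a$ is a point mass, we may take $n_0$ to be supported where $|\ell-1|\le\eta$, with $\eta=\varepsilon'/30$. Now $|\ell\ln\ell|\le C(1+|u|^3)$ for an absolute constant $C$. So (7) and the law of large numbers give, with probability $1-o(1)$,
$$\ln N-H(D_y)=\frac1{N\bar\ell(y)}\sum_j\ell(y_j)\ln\ell(y_j)-\ln\bar\ell(y)=O(\eta),$$
with an absolute implied constant. For small enough $\varepsilon'$, an entropy verifier therefore has all the completeness and soundness that the proof of Theorem 1 requires. ∎
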